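# A SQUARE-ROOT GAP BETWEEN THE HYBRID AND SHRINKING PROJECTION METHODS FOR STEP SIZES BEYOND 2α

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kumam and Plubtieng proved that the hybrid method and the shrinking projection method converge for the composition $G=SP_C(I-\lambda A)$, where $S$ is nonexpansive, $A$ is $\alpha$-inverse-strongly-monotone, a common solution exists and $0<\lambda<2\alpha$. We study the step size $\lambda=(2+\delta)\alpha$, $0<\delta\le 1/10$, with one mapping $S$ and a constant Mann weight $\beta\in[0,1)$. Accuracy is measured by the smallest residual $\|x_n-Gx_n\|$, divided by the initial distance to the solutions. The worst-case accuracy of the shrinking projection method has the exact order $\delta/\sqrt{\beta+\delta}$. For the hybrid method on the whole space, the exact order is $\delta$. Thus, for $\beta=0$, keeping all earlier half-spaces worsens the accuracy from $\delta$ to $\sqrt\delta$. This already happens for the equation $Ax=0$ in $\mathbb R^6$.

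**AMS Subject Classification:** 47H09, 47H05, 47J25

**Key Words:** hybrid method, shrinking projection method, inverse-strongly-monotone mapping, variational inequality, step size, lower bound

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Let $S:C\to C$ be *nonexpansive*, with fixed point set $F(S)$. Let $A:C\to H$ be *$\alpha$-inverse-strongly-monotone*, that is, $\alpha>0$ and
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in C).$$
Write $VI(C,A)$ for the set of $u\in C$ with $\langle Au,z-u\rangle\ge0$ for all $z\in C$. We assume that $\mathcal F:=F(S)\cap VI(C,A)\ne\emptyset$.

For $\lambda>0$ and $\beta\in[0,1)$, put
$$G=SP_C(I-\lambda A),\qquad T=\beta I+(1-\beta)G.$$
Given $x_0\in C$ and a current point $x_n$, let
$$\begin{cases}y_n=Tx_n,\\ C_n=\{z\in C:\|y_n-z\|\le\|x_n-z\|\},\\ Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\}.\end{cases}\tag{1.1}$$
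The *hybrid method* of Nakajo and Takahashi [14], which is closely related to Haugazeau's method (see [2]), is
$$x_{n+1}=P_{C_n\cap Q_n}x_0.\tag{1.2}$$
Iiduka, Takahashi and Toyoda [9] applied it to variational inequalities. In 2008, Takahashi, Takeuchi and Kubota [15] proposed the *shrinking projection method*
$$x_{n+1}=P_{C_0\cap\dots\cap C_n}x_0.\tag{1.3}$$
Kumam and Plubtieng [12] treated both schemes for a countable family of nonexpansive mappings. For one mapping and constant parameters, their results read as follows.

**Theorem 1.1.** ([12, Theorems 3.2 and 3.6]) *If $0<\lambda<2\alpha$, then (1.2) and (1.3) converge strongly to $P_{\mathcal F}x_0$.*

Chancelier [5] showed that the same sufficient conditions govern the convergence of the two schemes. Since (1.3) projects onto a smaller set, one might expect it to be the more accurate.

Several ways of weakening the hypotheses are known. Longer steps can be offset by relaxation when the factors are conically averaged; see Bartz, Dao and Phan [1] and Cegielski [4]. Marino and Xu [13] enlarge $C_n$ according to a known pseudocontractivity constant. A line of work begun by Kimura allows nonsummable errors in the projections; see Ibaraki [8]. In these hybrid schemes the sets $C_n$ still contain the solutions. For slightly expansive mappings, Goebel [7] bounded the minimal displacement, and Diakonikolas [6] gave Halpern-type methods whose residual is proportional to the excess of the Lipschitz constant over one. We know of no accuracy estimate for (1.2) or (1.3) when $C_n$ may exclude every solution, as happens if $\alpha$ has been overestimated.

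We give such estimates and matching examples. Let
$$\lambda=(2+\delta)\alpha,\qquad 0<\delta\le\tfrac1{10},\qquad D=\operatorname{dist}(x_0,\mathcal F)>0.\tag{1.4}$$
A method *breaks down* if the set onto which it should project is empty. Its *accuracy* is
$$\inf_n\|x_n-Gx_n\|/D,$$
where $n$ runs over the indices for which $x_n$ is defined. We denote this number by $\mathcal E_{\rm hyb}$ for (1.2) and by $\mathcal E_{\rm shr}$ for (1.3).

**Theorem 1.2.** *Assume (1.4), and let $\beta\in[0,1)$.*

*(i) For all data, $\mathcal E_{\rm hyb}$ and $\mathcal E_{\rm shr}$ are at most $31\delta/\sqrt{\beta+\delta}$.*

*(ii) If $C=H$, then $\mathcal E_{\rm hyb}\le490\,\delta$.*

*(iii) For each $\alpha,\beta,\delta$ there are data with $C=H=\mathbb R$ and $\mathcal E_{\rm hyb}\ge\delta$. There are also data with $C=H$, $\dim H\le6$ and*
$$\mathcal E_{\rm shr}\ge c\,\delta/\sqrt{\beta+\delta},$$
*where $c>0$ is an absolute constant. If $\beta=0$, both examples can be chosen with $S=I$.*

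Neither method needs to know $\delta$. For $S=I$, the residual is the usual one for the variational inequality. For firmly nonexpansive $S$, it controls the residuals of both problems (Lemma 5.1). For general $S$ it measures only the equation $Gx=x$.

We do not determine the exact order of (1.2) when $C\ne H$ and $\beta\to0$. Corollary 3.2 obtains accuracy $O(\delta)$ for every $C$ by using half-spaces of $H$ in (1.1).

## 2. Preliminaries

We use the identity
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$
For any mapping $G$ and $T=\beta I+(1-\beta)G$, it gives
$$\begin{aligned}&\|Tx-Ty\|^2-\|x-y\|^2+\tfrac{\beta}{1-\beta}\|(I-T)x-(I-T)y\|^2\\&\qquad=(1-\beta)\big(\|Gx-Gy\|^2-\|x-y\|^2\big).\end{aligned}\tag{2.2}$$

**Lemma 2.1.** *Assume (1.4) and put $\eta=(1-\beta)(2+\delta)\delta$. Then $0<\eta\le1/4$, $\mathcal F\subset F(T)$, $G$ is $(1+\delta)$-Lipschitz, and*
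$$\|Tx-Ty\|^2\le(1+\eta)\|x-y\|^2-\beta\|(I-T)x-(I-T)y\|^2.\tag{2.3}$$

*Proof.* A mapping $A$ is $\alpha$-inverse-strongly-monotone exactly when $I-2\alpha A$ is nonexpansive. Since
$$I-\lambda A=(1+\tfrac\delta2)(I-2\alpha A)-\tfrac\delta2I,$$
the mapping $G$ is $(1+\delta)$-Lipschitz, and (2.2) gives (2.3). Finally, $P_C(I-\lambda A)$ fixes each point of $VI(C,A)$. □

**Lemma 2.2.** *In either method, if $x_{n+1}$ is defined, then*
$$\|x_{n+1}-x_0\|^2\ge\|x_n-x_0\|^2+\tfrac14\|x_n-y_n\|^2.$$

*Proof.* In both methods $x_{n+1}\in C_n\cap Q_n$. Membership in $Q_n$ gives $\|x_{n+1}-x_0\|^2\ge\|x_n-x_0\|^2+\|x_{n+1}-x_n\|^2$. Membership in $C_n$ gives $\|x_n-y_n\|\le2\|x_{n+1}-x_n\|$. □

**Lemma 2.3.** *An $L$-Lipschitz mapping from a subset of $\mathbb R^d$ into a closed ball $B\subset\mathbb R^d$ has an $L$-Lipschitz extension to $\mathbb R^d$ with a fixed point in $B$.*

*Proof.* Kirszbraun's theorem [10] gives an extension with the same constant. Compose it with $P_B$ and apply Brouwer's theorem. □

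## 3. Main Theorems

In this section we prove the upper bounds. In the proofs we translate the space so that $x_0=0$, and we write $v_n=x_n-y_n$.

### 3.1. The Hybrid Method

We regard $Q_n$ as a weighted sum of the earlier half-spaces, as in Kiwiel's aggregation of subgradients [11]. The main point is that the total weight stays small until a small residual has occurred.

**Theorem 3.1.** *Let $T:H\to H$ satisfy $\|Tx-Ty\|^2\le(1+\eta)\|x-y\|^2$, where $0<\eta\le1/4$. Let $Tp=p$, $D=\|x_0-p\|>0$ and $\varepsilon\ge232\eta$. Then for some $n\le16/\varepsilon^2$ the iterate $x_n$ of (1.2), with $C=H$, is defined and satisfies $\|x_n-Tx_n\|\le\varepsilon D$.*

*Proof.* Put $e=\varepsilon D$, $r_j=\|x_j\|$ and
$$\ell_j(z)=\tfrac12\big(\|y_j-z\|^2-\|x_j-z\|^2\big)=\langle v_j,z-x_j\rangle+\tfrac12\|v_j\|^2.$$
We prove the following by induction on $n\ge1$. If $\|v_j\|>e$ for all $j<n$, then $x_n$ is defined, and there are $s>0$ and weights $\pi_0,\dots,\pi_{n-1}\ge0$ of sum one such that
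$$\langle x_n,x_n-z\rangle=s\sum_j\pi_j\ell_j(z)\qquad(z\in H),\tag{3.1}$$
$$s\eta\le\tfrac14,\qquad se^2\le16W,\quad\text{where } W=\sum_j\pi_j(r_n^2-r_j^2).\tag{3.2}$$
For $n=1$ we have $x_1=-v_0/2$, and $s=1/2$ works.

*Step 1: consequences of (3.1) and (3.2).* Write $r=r_n$. By Lemma 2.2, $r>0$ and $r_j\le r$ for $j<n$. Since $\ell_j(p)\le\frac\eta2\|x_j-p\|^2$, taking $z=p$ in (3.1) gives $r^2-rD\le(r+D)^2/8$. Hence
$$r\le2D.\tag{3.3}$$
Put
$$\bar x=\sum\pi_jx_j,\quad\bar y=\sum\pi_jy_j,\quad V=\sum\pi_j\|x_j-x_n\|^2,\quad m=\langle x_n,\bar y-x_n\rangle.$$
Comparing the linear parts in (3.1), we get $\bar y-\bar x=x_n/s$. Therefore
$$m=\frac{r^2}s-\frac{V+W}2.$$
Moreover,
$$\sum_j\pi_j\|y_j-\bar y\|^2=\tfrac12\sum_{i,j}\pi_i\pi_j\|y_i-y_j\|^2\le(1+\eta)\sum_j\pi_j\|x_j-\bar x\|^2,$$
and the last sum is at most $V$. So (3.1) at $z=\bar y$ gives
$$m\ge\frac{r^2}{2s}-\frac{s\eta}2V\ge\frac{r^2}{2s}-\frac V8.$$
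The two relations for $m$ yield $\frac34V+W\le r^2/s$, and then $m\ge r^2/(3s)$. Together with (3.2), this shows that
$$m>0,\qquad V\le4m,\qquad s\le4r/e.\tag{3.4}$$

*Step 2: the next iterate exists.* Suppose that $v:=v_n$ also satisfies $\|v\|>e$. Since $\|v_0\|=2r_1\le2r$,
$$\|v\|\le\|v_0\|+(1+\sqrt{1+\eta})\,r\le5r.$$
Write $v=a\,x_n/r+w$ with $a\in\mathbb R$ and $w\perp x_n$. For $j<n$,
$$\ell_j(x_n)+\ell_n(y_j)=\tfrac12\big(\|y_n-y_j\|^2-\|x_n-x_j\|^2\big)\le\tfrac\eta2\|x_n-x_j\|^2.$$
By (3.1), $\sum\pi_j\ell_j(x_n)=0$. Averaging therefore gives
$$\tfrac12\|v\|^2+\frac{am}r+\langle w,\bar x-x_n\rangle=\ell_n(\bar y)\le\tfrac\eta2V.$$
Using $\|\bar x-x_n\|^2\le V\le4m$, we obtain
$$\tfrac12\|v\|^2+\frac{am}r\le2\|w\|\sqrt m+2\eta m.$$
If $a>\|w\|$, then $a>e/\sqrt2\ge4\eta r$ by (3.3). In that case
$$\|v\|\sqrt{am/r}\le\tfrac12\|v\|^2+\frac{am}{2r}\le2\|w\|\sqrt m.$$
Thus
$$a>\|w\|\quad\Longrightarrow\quad a\|v\|^2\le4r\|w\|^2.\tag{3.5}$$
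In particular, $v$ is not a positive multiple of $x_n$. So the half-spaces $C_n$ and $Q_n$ meet, and $x_{n+1}$ is defined.

*Step 3: the multipliers.* The optimality conditions for the projection give $x_{n+1}=\nu x_n-\mu v$, where
$$\nu,\mu\ge0,\qquad\nu\langle x_n,x_{n+1}-x_n\rangle=0,\qquad\mu\ell_n(x_{n+1})=0.$$
Here $\mu>0$, since otherwise $x_{n+1}=x_n\notin C_n$. These conditions imply
$$\langle x_{n+1},x_{n+1}-z\rangle=\nu\langle x_n,x_n-z\rangle+\mu\ell_n(z)\qquad(z\in H).\tag{3.6}$$
We claim that
$$\mu\|v\|\le5r,\qquad\nu\le1+\mu\|v\|/r.\tag{3.7}$$
If $\nu=0$, then $\ell_n(-\mu v)=0$ gives $\mu\|v\|\le r+\|v\|/2\le5r$. If $\nu>0$, then both constraints are active, so
$$\nu=1+\mu a/r,\qquad2\mu\|w\|^2=\|v\|^2.$$
When $|a|\le\|w\|$, this gives $\mu\le1$. When $|a|>\|w\|$, we have $\mu|a|\le2r$: for $a<0$ because $\nu>0$, and for $a>0$ by (3.5). Then $\mu\|v\|\le2\sqrt2\,r$. This proves (3.7).

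*Step 4: the new weights.* Put $s'=\nu s+\mu$, $\pi'_j=\nu s\pi_j/s'$ for $j<n$, and $\pi'_n=\mu/s'$. By (3.6), identity (3.1) holds at $n+1$. By (3.3), (3.4) and (3.7),
$$s'\le6s+5r/e\le29r/e\le58/\varepsilon\le1/(4\eta).$$
Let $\rho=r_{n+1}^2-r^2$. The new value of $W$ is $W'=\nu sW/s'+\rho$. Taking $z=x_n$ in (3.6) and using $x_{n+1}\in Q_n$, we get $\mu\|v\|^2\le2\rho$. Hence
$$\begin{aligned}s'-\frac{\nu s^2}{s'}&=\frac{\nu(\nu-1)s^2+\mu(2\nu s+\mu)}{s'}\le\max\{\nu-1,0\}\,s+2\mu\\&\le\frac{4\mu\|v\|}e+2\mu\le\frac{6\mu\|v\|^2}{e^2}\le\frac{12\rho}{e^2}.\end{aligned}$$
So $s'e^2\le16\nu sW/s'+12\rho\le16W'$, and the induction is complete.

Finally, if $n\ge1$ and $\|v_j\|>e$ for all $j<n$, then Lemma 2.2 and (3.3) give $ne^2/4<4D^2$. The conclusion follows. □

**Corollary 3.2.** *Assume (1.4), with $C$ arbitrary. Run (1.1)–(1.2) in the whole space $H$, with $GP_C$ in place of $G$. Then some iterate satisfies*
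$$\|P_Cx_n-GP_Cx_n\|\le490\,\delta D.$$
*In particular, Theorem 1.2(ii) holds.*

*Proof.* The mapping $GP_C$ is $(1+\delta)$-Lipschitz and fixes $p=P_{\mathcal F}x_0$. By (2.2), Theorem 3.1 applies to $\beta I+(1-\beta)GP_C$, with $\eta$ as in Lemma 2.1. It gives $\|x_n-GP_Cx_n\|\le232(2+\delta)\delta D$ for some $n$. Since $GP_Cx_n\in C$, replacing $x_n$ by $P_Cx_n$ does not increase the left side. □

### 3.2. The Shrinking Projection Method

The next argument applies to both methods. We replace the solution by a point of Browder's approximating path [3], as is done for Lipschitz mappings in [7].

**Theorem 3.3.** *Let $T:C\to C$ satisfy (2.3), where $0<\eta\le1/4$ and $0\le\beta<1$. Let $Tp=p$, $D=\|x_0-p\|>0$ and $\varepsilon\ge13\eta/\sqrt{\beta+\eta}$. Then, for each of (1.2) and (1.3), there is $n\le36/\varepsilon^2$ such that $x_n$ is defined and $\|x_n-Tx_n\|\le\varepsilon D$.*

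*Proof.* Since $0=x_0\in C$ and $(1-\eta)\sqrt{1+\eta}<1$, the contraction principle gives $z\in C$ with $z=Tq$, where $q=(1-\eta)z$. From
$$\|z-p\|\le(1+\tfrac\eta2)\big((1-\eta)\|z-p\|+\eta D\big)$$
we get $\|z-p\|\le2D$, and so $\|z\|\le3D$.

Suppose that $x_n$ is defined and $z\in Q_n$, that is, $\|x_n\|^2+\|x_n-z\|^2\le\|z\|^2$. By (2.1),
$$\|x_n-q\|^2\le(1-2\eta)\|x_n-z\|^2+\eta^2\|z\|^2,$$
and hence
$$(1+2\eta)\|x_n-q\|^2\le\|x_n-z\|^2+18\eta^2D^2.$$
Now $(I-T)x_n-(I-T)q=v_n+\eta z$, and $\|v_n+\eta z\|^2\le5\|x_n-q\|^2$. So (2.3) yields
$$\|y_n-z\|^2-\|x_n-z\|^2\le18\eta^2D^2-\frac{\beta+\eta}5\|v_n+\eta z\|^2.$$
If $\|v_n\|>\varepsilon D$, then
$$\sqrt{\beta+\eta}\,\|v_n+\eta z\|\ge\big(13-3\sqrt{5/4}\,\big)\eta D>\sqrt{90}\,\eta D,$$
and therefore $z\in C_n$.

We have $z\in Q_0=C$. By induction, as long as all residuals exceed $\varepsilon D$, the point $z$ lies in the set onto which $x_0$ is projected next. So the next iterate exists, $z$ lies in the next set $Q_n$, and $\|x_n\|\le3D$. By Lemma 2.2, there are at most $36/\varepsilon^2$ such steps. □

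**Corollary 3.4.** *Theorem 1.2(i) holds.*

*Proof.* In Lemma 2.1 we have $\eta/(1-\beta)\le2.1\delta$ and $\beta+\eta\ge\frac45(\beta+\delta)$. Apply Theorem 3.3 with $p=P_{\mathcal F}x_0$, and note that $13\cdot2.1\cdot\sqrt{5/4}<31$. □

## 4. Lower Bounds

**Example 4.1.** Let $C=H=\mathbb R$, $A=I/\alpha$ and $x_0=1$. In both cases below, $\mathcal F=\{0\}$ and $\mathcal E_{\rm hyb},\mathcal E_{\rm shr}\ge\delta$.

(a) Let $S=-I$, with any $\beta$. Then $G=(1+\delta)I$, and both methods give $x_{n+1}=(x_n+y_n)/2\ge1$.

(b) Let $S=I$ and $\beta=0$. Then $G=-(1+\delta)I$ and $x_1=-\delta/2$. Since $C_1=[\delta^2/4,\infty)$ misses $C_0=Q_1=(-\infty,-\delta/2]$, both methods break down. The two residuals are $2+\delta$ and $(2+\delta)\delta/2$.

For the shrinking projection method we prescribe the half-spaces and take each $y_n$ to be the reflection of $x_n$ in the corresponding hyperplane. In the construction, half-spaces 2 and 3 become inactive. Later iterates generate half-spaces facing them, and the last one misses half-space 3 by an amount of second order.

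**Lemma 4.2.** *There are absolute constants $h_0\in(0,1)$ and $K\ge1$ with the following property. Let $0<h\le h_0$, let $N\ge2$ be an integer, and put $R=4^N/h$. Then there are points $u_j,u'_j\in\mathbb R^6$ $(-N\le j\le7)$ of norm at most $2R$ such that, with*
$$v_j=u_j-u'_j,\qquad E_{ij}=\|u'_i-u'_j\|^2-\|u_i-u_j\|^2,$$
*the following hold.*

*(a) $\|v_j\|\ge1$ for all $j$. If $C=\mathbb R^6$ and $Tu_j=u'_j$ for all $j$, then (1.3), started at $u_{-N}$, generates $u_{-N},\dots,u_7$ and then breaks down.*

*(b) If $i<j\le5$, then $E_{ij}+h^2\|v_i-v_j\|^2\le0$.*

*(c) If $i<j$ and $j\in\{6,7\}$, then*
$$E_{ij}+h^2\|v_i-v_j\|^2\le Kh^2,\qquad\|v_i-v_j\|\ge1,\qquad\|u_i-u_j\|^2\ge4^N.$$

*Proof.* Put $X=2^N$, so that $X^2/R=h$. Put $w=\omega h$, where $\omega\ge2$. We shall first choose $\omega$ large, and then $h_0$ so small that $w$ is small. All constants in $O(\cdot)$ are absolute; in particular, they do not depend on $\omega$ or $N$. The coordinates of $z\in\mathbb R^6$ are $z(0),\dots,z(5)$, and $e_0=(1,0,0,0,0,0)$.

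*Step 1: the orbit.* Define points $u_j$ and normals $g_j$ by the following table, where $x_0=u_{-N}=(R,12,0,0,0,0)$.

| $j$ | $u_j$ | $g_j$ | $x_0-u_{j+1}$ |
|---|---|---|---|
| $<0$ | $(4^{-j}/h,12,0,0,0,0)$ | $e_0$ | $(R-4^{-j-1}/h)g_j$ |
| 0 | $(1/h,12,0,0,0,0)$ | $(2,0,0,0,-1,0)$ | $\frac2hg_0+(R-\frac5h)g_{-1}$ |
| 1 | $(1/h,12,0,0,2/h,0)$ | $e_0$ | $Rg_1$ |
| 2 | $(0,12,0,0,0,0)$ | $(w,1,-1,0,0,0)$ | $6g_2+(R-6w)g_1$ |
| 3 | $(0,6,6,0,0,0)$ | $(w,1,0,-1,0,0)$ | $4(g_2+g_3)+(R-8w)g_1$ |
| 4 | $(0,4,4,4,0,0)$ | $(1,1,0,0,-1,0)$ | $3(g_2+g_3+g_4)+(R-6w-3)g_1$ |
| 5 | $(0,3,3,3,3,0)$ | $\frac5R(x_0-u_6)-g_0$ | $\frac R5(g_0+g_5)$ |
| 6 | $(0,-12,0,0,0,X)$ | $\frac{2w}R(x_0-u_7)-g_2$ | $\frac R{2w}(g_2+g_6)$ |
| 7 | $(-12w,-6,-6-12w^2,0,0,2X)$ | $-g_3$ | |

Let $f_j(z)=\langle g_j,z-u_{j+1}\rangle$ for $j\le6$, and let $f_7=w^2-f_3$. For $0\le j\le4$ we have simply $f_j(z)=\langle g_j,z\rangle$. Also,
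$$g_5=(3,\,120/R,\,0,\,0,\,1,\,-5h/X),\qquad g_6=(w,-1,1,0,0,0)+O(w^2),$$
with $g_6(5)=-4wh/X$.

Substitution shows that $f_i(u_j)\le0$ whenever $i<j$. The only case that is not immediate is
$$f_5(u_7)=-36w+720/R-5h<0,$$
which holds since $w\ge2h$ and $R\ge16/h$. In the last column of the table, all coefficients are nonnegative, and $g_i$ occurs only when $f_i(u_{j+1})=0$. Hence $u_{j+1}$ is the projection of $x_0$ onto $\bigcap_{i\le j}\{f_i\le0\}$. The half-spaces $\{f_3\le0\}$ and $\{f_7\le0\}$ are disjoint.

Each $f_j(u_j)$ is positive. For $j=2,\dots,7$ the values are
$$12,\quad6,\quad4,\quad3+O(h),\quad12+O(w^2),\quad6+13w^2.$$
Define
$$v_j=\frac{2f_j(u_j)}{\|g_j\|^2}\,g_j,\qquad u'_j=u_j-v_j.$$
Then $\{z:\|u'_j-z\|\le\|u_j-z\|\}=\{f_j\le0\}$. This proves the assertion about the orbit.

*Step 2: the reflected points.* We have
$$\begin{aligned}u'_j&=(-4^{-j}/(2h),12,0,0,0,0)\quad(j<0),\\ u'_0&=(-\tfrac3{5h},12,0,0,\tfrac4{5h},0),& u'_1&=(-\tfrac1h,12,0,0,\tfrac2h,0),\\ u'_4&=(-\tfrac83,\tfrac43,4,4,\tfrac83,0),& u'_5&=(-\tfrac95,3,3,3,\tfrac{12}5,0)+O(h).\end{aligned}$$
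For $j\in J:=\{2,3,6,7\}$, let $(a_j,b_j)$ be $(12,0)$, $(6,6)$, $(-12,0)$, $(-6,-6)$, respectively. Then $u_j(0)\in\{0,-12w\}$ and
$$\begin{aligned}u_j&=\big(u_j(0),\,a_j,\,b_j,\,0,\,0,\,u_j(5)\big)+O(w^2),\\ u'_j&=\big(-|a_j|w,\,0,\,a_j,\,b_j,\,0,\,u_j(5)\big)+O(w^2).\end{aligned}\tag{4.1}$$
For small $w$, these formulas give the norm bounds and $\|v_j\|\ge1$. The last two inequalities in (c) follow by comparing the numbers $v_j(1)$ and the numbers $u_j(5)$.

*Step 3: the pairs.* We have $v_5(5)=O(h/X)$ and $v_6(5)=O(wh/X)$, while all other $v_j(5)$ vanish. Thus the last coordinate contributes $O(h)$ to $E_{ij}$, and only $O(w^2)$ if $5\notin\{i,j\}$. If $i,j\ge2$, then $h^2\|v_i-v_j\|^2=O(h^2)$. There are five cases.

1. Both indices lie in $J$. By (4.1), $E_{ij}=O(w^2)$. The only such pair that falls under (b) is $(2,3)$. Both of its reflections preserve the norm, so
$$E_{23}=2\big(\langle v_2,u_3\rangle+\langle v_3,u_2\rangle-\langle v_2,v_3\rangle\big)=-\frac{288w^2}{(2+w^2)^2}\le-32\omega^2h^2.$$

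2. One index is $4$ or $5$, and the other is $j\in J$. By (4.1),
$$E_{4j}=-\tfrac{16}3|a_j|w+O(w^2),\qquad E_{5j}=-\tfrac{18}5|a_j|w+O(h+w^2).$$

3. For the pair $(4,5)$, we have $E_{45}=-\frac{32}5+O(h)$.

4. The smaller index is $0$ or $1$. Then $h^2\|v_i-v_j\|^2=O(1)$ and $E_{01}=-12/(5h^2)$. For $j\ge2$,
$$\begin{aligned}E_{0j}&=\tfrac2h\big[u_j(0)+\tfrac35u'_j(0)-\tfrac45u'_j(4)\big]+O(1),\\ E_{1j}&=\tfrac2h\big[u_j(0)+2u_j(4)+u'_j(0)-2u'_j(4)\big]+O(1).\end{aligned}$$
The brackets are at most $-\frac{18}5w+O(w^2)$ for $j\in J$, and at most $-\frac35+O(h)$ for $j=4,5$. For small $w$, it follows that $E_{0j},E_{1j}\le-2\omega+O(1)$.

5. The smaller index is $i<0$. Put $t=4^{-i}/h\ge4/h$, so that $\|v_i-v_j\|=O(t)$. If $j<0$, then $E_{ij}\le-\frac34(\frac34t)^2$. Otherwise,
$$E_{i0}=-\tfrac34t^2+\tfrac{7t}{5h},\qquad E_{i1}=-\tfrac34t^2+\tfrac th,\qquad E_{ij}=-\tfrac34t^2+O(t)\quad(j\ge2).$$
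So $E_{ij}\le-t^2/3$ for small $h$.

Choose $\omega$ large and then $h_0$ small. Then $E_{ij}+h^2\|v_i-v_j\|^2\le0$ for the pair $(2,3)$ and for all pairs in cases 2–5. For the other pairs of case 1, this quantity is $O(\omega^2h^2)$. This proves (b) and (c). □

**Theorem 4.3.** *There is an absolute constant $c>0$ such that, for all $\alpha>0$, $\beta\in[0,1)$ and $0<\delta\le1/10$, there are data satisfying (1.4) with $C=H$, $\dim H\le6$ and*
$$\mathcal E_{\rm shr}\ge c\,\delta/\sqrt{\beta+\delta}.$$
*If $\beta=0$, one can take $S=I$.*

*Proof.* Put $h=\sqrt{2(\beta+\delta)}$. If $h>h_0$, then Example 4.1(a) suffices. So let $h\le h_0$. Then $\beta\le1/2$, $\beta/(1-\beta)\le h^2$, and the number $\eta$ of Lemma 2.1 is at least $\delta$.

Let $N\ge2$ be the least integer with $4^N\delta\ge Kh^2$. Since $Kh^2/\delta\ge2$, we have $4^N\le8Kh^2/\delta$, that is, $R\le8Kh/\delta$. By Lemma 4.2,
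$$E_{ij}+\tfrac\beta{1-\beta}\|v_i-v_j\|^2\le\eta\|u_i-u_j\|^2\quad\text{for all }i,j.$$
By (2.2), the assignment $Gu_j=u_j-v_j/(1-\beta)$ is $(1+\delta)$-Lipschitz. Its values have norm at most $10R$. Extend $G$ by Lemma 2.3, and let $p$ be a fixed point with $\|p\|\le10R$. Define
$$Az=\frac{z-p}\alpha,\qquad Sz=G\Big(p-\frac{z-p}{1+\delta}\Big).$$
Then $A$ is $\alpha$-inverse-strongly-monotone, $S$ is nonexpansive, $\mathcal F=\{p\}$ and $S(I-\lambda A)=G$. Start at $x_0=u_{-N}$. Then $0<D\le12R$, and every residual is at least $1$ by Lemma 4.2(a). Hence
$$\mathcal E_{\rm shr}\ge\frac1{12R}\ge\frac{\delta}{96Kh}.$$

Now let $\beta=0$. Put $\kappa=\delta/(2+\delta)$ and, this time, $h=\sqrt{\kappa/K}$. If $h>h_0$, then $\delta\ge h_0\sqrt\delta$, and Example 4.1(b) suffices. Otherwise apply Lemma 4.2 with $N=2$. It gives $E_{ij}\le\kappa\|v_i-v_j\|^2$, that is,
$$2\langle v_i-v_j,u_i-u_j\rangle\ge(1-\kappa)\|v_i-v_j\|^2.$$
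So $Uu_j=u_j-(1-\kappa)v_j$ is nonexpansive, with values of norm at most $2R$. Extend $U$ by Lemma 2.3, and put $A=(I-U)/(2\alpha)$ and $S=I$. Then $A$ is $\alpha$-inverse-strongly-monotone and $\lambda Au_j=v_j$. For $x_0=u_{-2}$ we have $0<D\le4R=64/h$. Thus
$$\mathcal E_{\rm shr}\ge\frac h{64}\ge\frac{\sqrt\delta}{64\sqrt{3K}}.\qquad\square$$

Example 4.1 and Theorem 4.3 prove Theorem 1.2(iii).

## 5. Applications

### 5.1. Equilibrium Problems and Accretive Operators

In [12, Sections 5.1 and 5.2], the mapping $S$ is the resolvent of an equilibrium bifunction or of an accretive operator, so it is firmly nonexpansive. In this case $G$ has no fixed points outside $\mathcal F$. We record the estimate, which is a standard computation for compositions (compare [1, 4]).

**Lemma 5.1.** *Assume (1.4), and let $S$ be firmly nonexpansive. For $x\in C$ and $z=P_C(x-\lambda Ax)$,*
$$\max\{\|x-z\|^2,\|x-Sx\|^2\}\le12\,\|x-Gx\|\operatorname{dist}(x,\mathcal F).$$

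*Proof.* Let $p=P_{\mathcal F}x$ and $\kappa=\delta/(2+\delta)\le1/21$. Put $a=\lambda(Ax-Ap)$, $b=x-a-z$, $g=z-Sz$ and $d=a+b+g=x-Gx$. Inverse strong monotonicity of $A$ and firm nonexpansiveness of $P_C$ and $S$ give
$$\|Gx-p\|^2\le\|x-p\|^2+\kappa\|a\|^2-\|b\|^2-\|g\|^2.$$
Expanding the left side and using $\|a\|^2\le3(\|b\|^2+\|g\|^2+\|d\|^2)$, we get
$$\|g\|^2+\|d\|^2\le\tfrac73\|d\|\,\|x-p\|.$$
Since $I-S$ is nonexpansive, both $\|x-z\|$ and $\|x-Sx\|$ are at most $\|d\|+2\|g\|$. The result follows from the Cauchy–Schwarz inequality. □

**Theorem 5.2.** *Assume (1.4), $C=H$ and $\beta=0$. Let $S$ range over the resolvents of equilibrium bifunctions, or over those of maximal monotone operators. Then the worst-case accuracy, over all Hilbert spaces and data, has the exact order $\delta$ for (1.2) and $\sqrt\delta$ for (1.3).*

*Proof.* The zero bifunction and the zero operator have resolvent $I$. Apply Theorem 1.2. □

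### 5.2. Strictly Pseudocontractive Mappings

Let $0\le k<1$. A mapping $U:H\to H$ is *$k$-strictly pseudocontractive* if
$$\|Ux-Uy\|^2\le\|x-y\|^2+k\|(I-U)x-(I-U)y\|^2\qquad(x,y\in H).$$
The next theorem describes the effect of underestimating $k$.

**Theorem 5.3.** *Let $U:H\to H$ be $k$-strictly pseudocontractive, with $F(U)\ne\emptyset$ and $D=\operatorname{dist}(x_0,F(U))>0$. Let $0<\delta\le1/10$, $\lambda=(1+\delta/2)(1-k)$ and $y_n=(1-\lambda)x_n+\lambda Ux_n$. Then $\inf_n\lambda\|x_n-Ux_n\|$ is at most $490\,\delta D$ for (1.2), and at most $31\sqrt\delta\,D$ for (1.3). For every $k$, both bounds are sharp up to absolute constants.*

*Proof.* The mapping $U$ is $k$-strictly pseudocontractive exactly when $A=I-U$ is $\frac{1-k}2$-inverse-strongly-monotone. Apply Theorem 1.2 with $C=H$, $S=I$ and $\beta=0$. □

## References

[1] S. Bartz, M.N. Dao, H.M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, *J. Global Optim.*, **82** (2022), 351-373.

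[2] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.*, **26** (2001), 248-264.

[3] F.E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.*, **24** (1967), 82-90.

[4] A. Cegielski, Strict pseudocontractions and demicontractions, their properties and applications, arXiv:2307.07337 (2023).

[5] J.-P. Chancelier, A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces, arXiv:0909.3393 (2009).

[6] J. Diakonikolas, Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion, arXiv preprint (2025).

[7] K. Goebel, On the minimal displacement of points under Lipschitzian mappings, *Pacific J. Math.*, **45** (1973), 151-163.

[8] T. Ibaraki, Shrinking projection method with allowable ranges for nonlinear mappings of firmly nonexpansive type, *Appl. Anal. Discrete Math.*, **19** (2025), 559-576.

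[9] H. Iiduka, W. Takahashi, M. Toyoda, Approximation of solutions of variational inequalities for monotone mappings, *Panamer. Math. J.*, **14** (2004), 49-61.

[10] M.D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.*, **22** (1934), 77-108.

[11] K.C. Kiwiel, An aggregate subgradient method for nonsmooth convex minimization, *Math. Program.*, **27** (1983), 320-341.

[12] P. Kumam, S. Plubtieng, Convergence theorems by hybrid methods for monotone mappings and a countable family of nonexpansive mappings and its applications, *Int. J. Pure Appl. Math.*, **70** (2011), 81-107.

[13] G. Marino, H.-K. Xu, Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces, *J. Math. Anal. Appl.*, **329** (2007), 336-346.

[14] K. Nakajo, W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, *J. Math. Anal. Appl.*, **279** (2003), 372-379.

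[15] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.*, **341** (2008), 276-286.
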